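\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\X}{\mathcal{X}}

\title{A Short Convergence Proof for the Power-like Method\\
for Real Skew-Symmetric Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng's power-like method approximates the dominant conjugate eigenpairs of a
nonzero real skew-symmetric matrix $S$ by multiplying a vector by $S$ and $S^T$
in turn. We give a short proof of its convergence theorem, in exact arithmetic
and under the necessary assumption that the initial vector is not orthogonal to
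the dominant invariant subspace. One linear recurrence yields all the
eigenvector bounds, and one use of the Cauchy--Schwarz inequality yields the
eigenvalue bound, now without its fourth-order remainder. Singular matrices and
multiple dominant eigenvalues need no separate treatment.
\end{abstract}

\section{Introduction}

We are concerned with the eigenvalues of largest modulus, and their
eigenvectors, in the problem
\begin{equation}\label{pro}
  Sx=\lambda x,\qquad 0\neq S\in\mathbb{R}^{n\times n},\qquad S^T=-S.
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm
of a matrix, and $\angle(a,b)\in[0,\pi]$ is the angle between nonzero real
vectors. The dominant eigenvalues of \eqref{pro} are the conjugate pair
$\pm\mi\sigma_1$, where $\sigma_1=\|S\|$.

Several methods solve \eqref{pro} in real arithmetic. Those of Paardekooper
\cite{Paardekooper} and of Ward and Gray \cite{Ward} compute the whole spectrum.
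For large matrices, Huang and Jia \cite{Huang} develop a Lanczos
bidiagonalization method and bound the tangents of the angles between its search
spaces and the invariant planes of $S$. Mataigne \cite{Mataigne} computes
dominant invariant subspaces by Riemannian optimization.

The ordinary power method does not converge for \eqref{pro}, since two distinct
eigenvalues share the largest modulus. Zheng \cite{Zheng} overcomes this with
the skew-symmetric power (SSP) method, which alternates between $S$ and $S^T$.
The main result there, \cite[Theorem~3.4]{Zheng}, states that for an initial
vector with a nonzero dominant component, the odd and even iterates converge
linearly to the real and imaginary parts of a dominant eigenvector, while the
eigenvalue error is of second order in the angle. Its proof, the only one we
know of, first analyzes the power method for normal matrices with a multiple
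dominant eigenvalue. It then expands the even and the odd iterates in an
eigenbasis and applies that analysis to each subsequence. A change-of-basis
theorem identifies the limits, an additional estimate links the two
subsequences, and a Taylor expansion of the square root of a Rayleigh quotient
gives the eigenvalue bound.

In this paper we prove the same theorem by following a single sequence. We scale
each iterate so that its dominant component has unit length. This component then
alternates between two fixed vectors, and the length of the rest is exactly the
tangent to be estimated. The eigenvalue approximation is the norm of a vector,
and we bound it from below by one inner product. None of the auxiliary steps
listed above is needed, and the only outside result used beyond elementary
inequalities is the spectral theorem for real symmetric matrices.

The tools are classical. Splitting off the dominant component and tracking a
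tangent is the standard analysis of the symmetric power method; see
\cite[Section~4.2]{Parlett}, and \cite{Hardt} for a noisy version. The scaling
is also standard \cite[Section~5.3]{Quarteroni}. Zheng's proof already contains
the relations \eqref{swap}, the identity $\rho_k=\|Sq_{2k+1}\|$, and the estimate
\eqref{contract} for $j=0$, where it serves as the link between the
subsequences. Our contribution is to use that estimate at every step, so that it
replaces the analysis of both subsequences, and to obtain the eigenvalue bound
from \eqref{cos} with no expansion.

Section~\ref{pre} records two elementary properties of $S$.
Section~\ref{main} recalls the SSP method, proves the convergence theorem and
shows that its bounds are sharp. Section~\ref{con} sums up.

\section{Preliminaries}\label{pre}

Since $S^TS=SS^T=-S^2$ is symmetric positive semidefinite, the eigenvalues of
$S$ have the form $\pm\mi\sigma$, where $\sigma$ is a singular value of $S$. Let
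$\sigma_2$ be the largest singular value that is smaller than $\sigma_1$, with
$\sigma_2=0$ if there is none. Put
\[
  \gamma=\frac{\sigma_2}{\sigma_1}<1,\qquad
  \X=\{x\in\mathbb{R}^n:\ S^TSx=\sigma_1^2x\}.
\]
We call $\X$ the dominant invariant subspace of $S$.

\begin{proposition}\label{prop}
The subspace $\X$ has the following properties.
\begin{enumerate}
\item If $x\in\X$ is a unit vector, then $y=Sx/\sigma_1$ is a unit vector in
$\X$ orthogonal to $x$, and $S^Ty=\sigma_1x$.
\item If $z\perp\X$, then $Sz\perp\X$ and $\|Sz\|\le\sigma_2\|z\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
The definition of $\X$ gives $S^Ty=\sigma_1x$. Hence
$SS^Ty=\sigma_1^2y$ and $y^Ty=x^TS^Ty/\sigma_1=1$, while $x^TSx=0$ by
skew-symmetry. This is item~1.

If $z\perp\X$, then $x^TSz=-(Sx)^Tz=0$ for every $x\in\X$, because $Sx\in\X$.
Moreover, $z$ is a sum of orthogonal eigenvectors of $S^TS$ with eigenvalues at
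most $\sigma_2^2$, so $\|Sz\|^2=z^TS^TSz\le\sigma_2^2\|z\|^2$.
\end{proof}

\section{Convergence of the SSP method by a single recurrence}\label{main}

Algorithm~\ref{ssp} is the method of \cite{Zheng}, with the stopping test left
out. We analyze it in exact arithmetic.

\begin{algorithm}[ht]
\caption{The SSP method}\label{ssp}
Given a unit vector $q_0\in\mathbb{R}^n$, compute for $k=0,1,2,\ldots$
\[
  q_{2k+1}=\frac{Sq_{2k}}{\|Sq_{2k}\|},\qquad
  q_{2k+2}=\frac{S^Tq_{2k+1}}{\|S^Tq_{2k+1}\|},\qquad
  \rho_k=q_{2k+1}^TSq_{2k+2}.
\]
\end{algorithm}

\begin{theorem}\label{thm}
Let $S\neq0$ be real and skew-symmetric, and suppose that $q_0$ is not
orthogonal to $\X$. Let $x_e$ be the normalized orthogonal projection of $q_0$
onto $\X$, and let $x_o=Sx_e/\sigma_1$. Then $x_o$ and $x_e$ are orthonormal,
and $(x_o\pm\mi x_e)/\sqrt2$ are unit eigenvectors of $S$ for the eigenvalues
$\pm\mi\sigma_1$. Algorithm~\ref{ssp} never divides by zero, and all the angles
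below lie in $[0,\pi/2)$. For $k\ge1$, with the convention $\gamma^0=1$,
\begin{align}
  \tan\angle(q_{2k},x_e)&\le\gamma^{2k}\tan\angle(q_0,x_e),\label{even}\\
  \tan\angle(q_{2k-1},x_o)&\le\gamma^{2(k-1)}\tan\angle(Sq_0,x_o)
     \le\gamma^{2k-1}\tan\angle(q_0,x_e).\label{odd}
\end{align}
For $k\ge0$,
\begin{equation}\label{value}
  0\le\sigma_1-\rho_k\le\frac{\sigma_1}{2}\tan^2\angle(q_{2k+1},x_o)
  \le\frac{\sigma_1}{2}\,\gamma^{4k+2}\tan^2\angle(q_0,x_e).
\end{equation}
\end{theorem}

\begin{proof}
By item~1 of Proposition~\ref{prop}, $x_e$ and $x_o$ are orthonormal vectors in
$\X$ with
\begin{equation}\label{swap}
  Sx_e=\sigma_1x_o,\qquad -Sx_o=\sigma_1x_e.
\end{equation}
Equivalently, $S(x_o\pm\mi x_e)=\pm\mi\sigma_1(x_o\pm\mi x_e)$.

Write $q_0=c\,(x_e+z_0)$ with $c>0$ and $z_0\perp\X$. Apply the recurrence
$y_{j+1}=(-1)^jSy_j/\sigma_1$ to each of the two summands. By \eqref{swap}, it
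turns $x_e$ into the sequence $(w_0,w_1,w_2,\ldots)=(x_e,x_o,x_e,\ldots)$. By
item~2 of Proposition~\ref{prop}, it turns $z_0$ into vectors $z_j\perp\X$ with
$\|z_{j+1}\|\le\gamma\|z_j\|$. Algorithm~\ref{ssp} is the same recurrence up to
positive factors, and $w_j+z_j\ne0$. So the algorithm is well defined, and $q_j$
is a positive multiple of $w_j+z_j$. As $w_j$ is a unit vector orthogonal to
$z_j$, the angle $\theta_j=\angle(q_j,w_j)$ lies in $[0,\pi/2)$ and has tangent
$\|z_j\|$. Therefore
\begin{equation}\label{contract}
  \tan\theta_{j+1}\le\gamma\tan\theta_j,\qquad j\ge0.
\end{equation}
Since $\theta_1=\angle(Sq_0,x_o)$, this gives \eqref{even}, \eqref{odd} and the
last inequality in \eqref{value}.

Finally, $\rho_k=(S^Tq_{2k+1})^Tq_{2k+2}=\|S^Tq_{2k+1}\|$. By the
Cauchy--Schwarz inequality and \eqref{swap},
\begin{equation}\label{cos}
  \sigma_1\ge\rho_k\ge x_e^TS^Tq_{2k+1}=\sigma_1x_o^Tq_{2k+1}
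  =\sigma_1\cos\theta_{2k+1}.
\end{equation}
The rest of \eqref{value} follows from
$1-\cos\theta\le\frac12\theta^2\le\frac12\tan^2\theta$ for
$0\le\theta<\pi/2$.
\end{proof}

\begin{rem}
Theorem~\ref{thm} contains every assertion of \cite[Theorem~3.4]{Zheng}. There
$S$ is nonsingular and $\pm\mi\sigma_1$ are simple, so
$\X=\operatorname{span}\{u_1,v_1\}$ for orthonormal vectors with
$Su_1=-\sigma_1v_1$ and $Sv_1=\sigma_1u_1$. The component of $q_0$ in $\X$ is
written as $2(\alpha_{1,1}u_1-\alpha_{1,2}v_1)$. With
$\alpha_1=\alpha_{1,1}+\mi\alpha_{1,2}$, our definitions become
\[
  x_e=\frac{\alpha_{1,1}u_1-\alpha_{1,2}v_1}{|\alpha_1|},\qquad
  x_o=-\frac{\alpha_{1,1}v_1+\alpha_{1,2}u_1}{|\alpha_1|}.
\]
These are the vectors in \cite[(3.16)]{Zheng}, and
$x_o+\mi x_e=(\mi\alpha_1/|\alpha_1|)(u_1+\mi v_1)$. Bounds \eqref{even} and
\eqref{odd} are \cite[(3.13)--(3.15)]{Zheng}. Bound \eqref{value} implies
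\cite[(3.17)]{Zheng}, which reads
\[
  |\rho_k-\sigma_1|\le\frac{\sigma_1}{2}\tan^2\theta_{2k+1}
  +O(\tan^4\theta_{2k+1})=O(\gamma^{4k}),
\]
and it shows that the fourth-order term can be dropped. The proof never uses
$\dim\X=2$, so it also covers the multiple dominant eigenvalues that are
discussed separately at the end of \cite[Section~3]{Zheng}.
\end{rem}

\begin{rem}
The assumption on $q_0$ is the condition $\alpha_1\ne0$, which is implicit in
the formulas for $x_e$ and $x_o$ in \cite{Zheng}. It cannot be removed: if
$q_0\perp\X$, then by item~2 of Proposition~\ref{prop} every iterate that exists
is orthogonal to $\X$. When it holds, the iterates converge as vectors and not
only in direction, because $\|q_j-w_j\|=2\sin(\theta_j/2)\le\tan\theta_j$.
\end{rem}

\begin{example}
To see that the bounds are sharp, let $0<\gamma<1$ and $0<\theta_0<\pi/2$, and
take
\[
  S=\begin{pmatrix}J&0\\0&\gamma J\end{pmatrix},\qquad
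  J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
  q_0=(\cos\theta_0,\,0,\,\sin\theta_0,\,0)^T.
\]
Here $\sigma_1=1$ and $\|z_{j+1}\|=\gamma\|z_j\|$, so equality holds throughout
\eqref{even} and \eqref{odd}. With $t=\tan\theta_{2k+1}$, we also have
\[
  \rho_k=\frac{\|w_{2k+2}+z_{2k+2}\|}{\|w_{2k+1}+z_{2k+1}\|}
  =\sqrt{\frac{1+\gamma^2t^2}{1+t^2}}.
\]
Hence $(1-\rho_k)/t^2\to(1-\gamma^2)/2$ as $k\to\infty$. Since $\gamma$ may be
arbitrarily small, no smaller constant independent of $S$ can replace $1/2$ in
\eqref{value}.
\end{example}

\section{Conclusion}\label{con}

We have derived Zheng's convergence theorem for the SSP method from the two
inequalities \eqref{contract} and \eqref{cos}. They hold in exact arithmetic for
every nonzero real skew-symmetric matrix and every initial vector that is not
orthogonal to the dominant invariant subspace. They also show that $\rho_k$
never exceeds $\sigma_1$, and they bound its error explicitly at every
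iteration. Rounding errors and the deflation procedure of \cite{Zheng} lie
outside that theorem and have not been considered here.

\end{document}
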